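# THE DELAY THRESHOLD OF PARTIALLY ASYNCHRONOUS SOR FOR SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially asynchronous successive overrelaxation (SOR) algorithm is studied for symmetric, possibly indefinite, linear complementarity problems with positive diagonal $D$ whose quadratic objective is bounded below on the nonnegative orthant. Let $B$ be the time-frame, $\omega\in(0,1)$ the relaxation factor relative to $D$, and $r$ the spectral radius of the absolute value of the Jacobi matrix. Earlier conditions for $r>1$ require $\omega=O(1/B)$. Here the iterates are shown to converge linearly, from every starting point and under every admissible schedule, whenever $r-1\le(1-\omega)^B(2B)^{-C\sqrt B}$, where $C$ depends only on $\omega$. The exponential rate is best possible. If the update frequencies are bounded below, the critical relaxation factor in $(0,1)$ is of order $\min\{1,B^{-1}\log\frac{r+1}{r-1}\}$ for every positive definite matrix with $r>1$. This last law is false without the bound on the frequencies.

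**Key words.** Linear complementarity, partial asynchronism, relaxation factor, delay threshold, maximal regularity.

**1. Introduction.** Let $M$ be a symmetric $n\times n$ matrix and $q\in\mathbb R^n$. The solutions of the linear complementarity problem

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0\tag{1.1}$$

are the stationary points of $F(x):=\frac12x^TMx+q^Tx$ on $\mathbb R^n_+$. De Leone [6, Theorem 5.4] analyzed the partially asynchronous SOR algorithm with stepsizes $\omega E_{ii}$, time-frame $B$ and at most $\mathcal L$ simultaneous updates. He proved that its accumulation points solve (1.1) if $F$ is bounded below on $\mathbb R^n_+$ and

$$\omega E_{ii}<\frac{2}{(2B\sqrt{\mathcal L}+1)\rho(M)},\qquad i=1,\dots,n.\tag{1.2}$$

Tseng [15] obtained linear convergence for sufficiently small stepsizes. More general objectives are treated in [3, 14, 18], with stepsizes of order at most $1/B$. The local rule of Ubl and Hale [17], specialized to (1.1) with a common delay bound, reads

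$$\omega E_{ii}<\frac{2}{M_{ii}+(2B+1)\sum_{j\ne i}|M_{ij}|}.\tag{1.3}$$

The results of [1, 4] assume randomly chosen components and do not apply to arbitrary schedules.

Suppose that the diagonal part $D$ of $M$ is positive, take $E=D^{-1}$, and put

$$r:=\rho(|I-D^{-1}M|).$$

If $r<1$, and under additional assumptions if $r=1$, maximum norm arguments give convergence for every $B$ [2, 5, 6, 16]. As soon as $r>1$ these arguments fail, and both (1.2) and (1.3) require $\omega B<1$. Our purpose is to describe the transition between the two regimes.

Under the hypotheses of [6, Theorem 5.4] on $F$ and on the schedule, and for $0<\omega<1$, we prove that the whole sequence converges linearly provided that

$$r-1\le(1-\omega)^B(2B)^{-C\sqrt B}.\tag{1.4}$$

The constant $C$ depends only on $\omega$. The dimension and the conditioning of $M$ play no role, and $M$ may be indefinite. Thus $\omega B$ may be arbitrarily large when $r$ is close enough to 1. Margins that are exponentially small in the delay are known for scalar delay differential equations [10]; the difficulty here is to obtain one uniformly over all symmetric systems.

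The paper is arranged as follows. Section 2 states the algorithm and the assumptions. Section 3 contains an estimate for a nonnegative comparison iteration. In Section 4 we follow the iterates by an auxiliary sequence along which $F$ nearly decreases, and prove the convergence theorem. Section 5 shows that the rate $(1-\omega)^B$ in (1.4) is optimal and that some further factor tending to zero with $1/B$ is necessary.

In our notation, inequalities, maxima, products, powers, absolute values and the parts $u_+=\max(u,0)$, $u_-=\max(-u,0)$ of vectors are taken componentwise. Absolute values and parts of matrices are taken entrywise. The Euclidean norm and the matrix norm it induces are written $\|\cdot\|$, and $\rho$ is the spectral radius. The solution set of (1.1) is $X^*$, and $\mathbf 1$ is a vector of ones. For a sequence of vectors $h^t$ we write $\bar h^t:=\max_{t-B\le k\le t}h^k$.

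**2. The Asynchronous SOR Algorithm.** Let $\omega>0$ and let $E$ be a positive diagonal matrix. We use the algorithm of [6] with its averaging parameter equal to 1, as in Section 5 of that paper.

**Asynchronous SOR Algorithm**

Given $x^0\in\mathbb R^n$ and sets $\mathcal T_i$ of update instants, let

$$x_i^{t+1}:=\begin{cases}\Big(x_i^t-\omega E_{ii}\big(\sum_jM_{ij}x_j^{\tau_{ji}(t)}+q_i\big)\Big)_+&\text{if }t\in\mathcal T_i,\\ x_i^t&\text{otherwise.}\end{cases}$$

We write $s^t:=x^{t+1}-x^t$. For integers $1\le m\le B$, the schedule is assumed to satisfy:

**A1** $\max(0,t-B)\le\tau_{ji}(t)\le t$ for all $i,j$ and $t\in\mathcal T_i$.

**A2** $\tau_{ii}(t)=t$ for all $i$ and $t\in\mathcal T_i$.

**A3** Each $\mathcal T_i$ contains at least $m$ of any $B$ consecutive instants.

For $m=1$ these are exactly the assumptions on the schedule in [6, Theorem 5.4]. They imply $x^t\ge0$ for $t\ge B$.

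When $D$ is positive, define

$$\alpha_i:=\omega E_{ii}M_{ii},\quad\alpha:=\max_i\alpha_i,\quad S:=\alpha B,\quad K:=S\Big(1+\frac1{m\min_i\alpha_i}\Big),\quad\eta:=(1-\alpha)^B.\tag{2.1}$$

Note that $K\ge\max(1,S)$. For $E=D^{-1}$ we have $\alpha=\omega$ and $K=\omega B+B/m$.

The change of variables $x\mapsto D^{1/2}x$ preserves $r$ and the $\alpha_i$. It reduces the problem to the *normalized* case $M=I-N$, where $N$ is symmetric with zero diagonal and $A:=|N|$ has norm $r$. Let $\alpha_i^t:=\alpha_i$ if $t\in\mathcal T_i$; otherwise let $\alpha_i^t:=0$ and $\tau_{ji}(t):=t$. For $x^t\ge0$ the normalized algorithm is

$$x_i^{t+1}=\big((1-\alpha_i^t)x_i^t+\alpha_i^tz_i^t\big)_+,\qquad z_i^t:=\sum_jN_{ij}x_j^{\tau_{ji}(t)}-q_i.\tag{2.2}$$

In the lemmas of Sections 3 and 4 we fix $\nu\in(0,1)$ and assume $\alpha\le1-\nu$. There $C$ denotes a constant that depends only on $\nu$ and may change from line to line.

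**3. The comparison iteration.** Let $\pi_1,\dots,\pi_n$ be positive weights and let $0<\mu<1$. Let $P$ be a nonnegative matrix with

$$\pi_iP_{ij}=\pi_jP_{ji},\qquad\sum_jP_{ij}\le1-\mu,\tag{3.1}$$

and put $G:=I-P$. Then $P$ has norm at most $1-\mu$ on every $\ell^p(\pi)$. On $\ell^2(\pi)$, whose scalar product we write $\langle\cdot,\cdot\rangle$, the matrix $G$ is self-adjoint with spectrum in $[0,2]$. For a fixed horizon $J\ge1$ set

$$[u]_p:=\Big(\sum_{t=0}^{J-1}\sum_i\pi_i|u_i^t|^p\Big)^{1/p}.$$

The aim of this section is an estimate with an exponent $p$ strictly below 2. We start from the following theorem of Lamberton [9]. Let $\Omega$ be a $\sigma$-finite measure space, and let $-\mathcal G$ generate a bounded analytic semigroup on $L^2(\Omega)$ that is contractive on $L^p(\Omega)$ for all $1\le p\le\infty$. Then, for $1<p<\infty$, the map $f\mapsto u'$ defined by $u'+\mathcal Gu=f$, $u(0)=0$, is bounded on $L^p([0,1]\times\Omega)$.

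LEMMA 3.1. *There is an absolute constant $C_0\ge1$ such that, for every $\gamma>0$ and every Lipschitz function $H:[0,J]\to\mathbb R^n$ with $H(0)=0$, the norm of $H'$ in $L^{4/3}([0,J];\ell^{4/3}(\pi))$ is at most $C_0$ times that of $H'+\gamma GH$.*

*Proof.* Only the uniformity of the constant needs an argument. Suppose that the ratio of the two norms is unbounded along a sequence of examples. Rescale time so that $J=1$ in each, and let $\mathcal G$ be the direct sum of the resulting operators $\gamma G$ on the disjoint union of the index sets. It is self-adjoint and nonnegative, and its semigroup is contractive on every $L^p$. This contradicts Lamberton's theorem. □

The next lemma adapts the perturbation argument of Meyers [12]. Define $c_0\in(0,1)$ by $(5C_0)^{2c_0}=1+\nu/2$.

LEMMA 3.2. *Let $\Lambda\ge36C_0^2$ and $p=2-c_0/\sqrt\Lambda$. Suppose that $H^0=0$ and*

$$H_i^{t+1}=H_i^t+\alpha\big(\phi_i^t-a_i^t(GH^t)_i\big),\qquad 1/\Lambda\le a_i^t\le1.$$

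*Then $[GH]_p\le12\nu^{-2}\Lambda[\phi]_p$.*

*Proof.* Put $\kappa:=\Lambda^{-1/2}$. For an arbitrary sequence $H$ with $H^0=0$ define

$$u^t:=\frac{H^{t+1}-H^t}{\alpha},\qquad w^t:=GH^t+\alpha u^t,\qquad X:=u+\kappa w,\qquad Y:=u-\kappa w.$$

The map $u\mapsto X$ is triangular in time with diagonal $1+\kappa\alpha$. It is therefore invertible, and $Y$ is a linear function of $X$. We first bound the norm of this linear map.

Since $\langle u^t,Gu^t\rangle\le2\langle u^t,u^t\rangle$,

$$2\alpha\langle u^t,w^t\rangle\ge\langle H^{t+1},GH^{t+1}\rangle-\langle H^t,GH^t\rangle.$$

Hence $\sum_{t<J}\langle u^t,w^t\rangle\ge0$, which gives $[Y]_2\le[X]_2$.

Next interpolate $H$ linearly between integer times. For $\tau\in(t,t+1)$,

$$H'(\tau)+\kappa\alpha GH(\tau)=\alpha\big(X^t-\kappa\alpha u^t+\kappa\alpha(\tau-t)Gu^t\big).$$

Lemma 3.1 gives $[u]_{4/3}\le C_0([X]_{4/3}+3\kappa[u]_{4/3})$, so $[u]_{4/3}\le2C_0[X]_{4/3}$. As $Y=2u-X$, we obtain $[Y]_{4/3}\le5C_0[X]_{4/3}$.

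Both bounds extend to complex sequences with the same constants. The Riesz–Thorin theorem, with parameter $2(2-p)/p\le2c_0\kappa$, yields

$$[Y]_p\le(1+\nu/2)^\kappa[X]_p\le(1+\nu\kappa/2)[X]_p.\tag{3.2}$$

Now we use the equation for $H$. Componentwise it reads $(1-a\alpha)u+aw=\phi$. With $a':=\kappa(1-a\alpha)\in[\nu\kappa,\kappa]$ this becomes

$$X=\frac{a-a'}{a+a'}\,Y+\frac{2\kappa}{a+a'}\,\phi.$$

Because $a\in[\kappa^2,1]$, both $a/a'$ and $a'/a$ are at least $\nu\kappa$. Thus $|X|\le(1-\nu\kappa)|Y|+2|\phi|/\nu$, and (3.2) gives $[X]_p\le4[\phi]_p/(\nu^2\kappa)$. Finally, $[GH]_p\le[w]_p+[u]_p\le3[X]_p/\kappa$. □

We can now allow delays and idle components.

LEMMA 3.3. *There is $c_1\in(0,1/6]$, depending only on $\nu$, with the following property. Assume **A3** and let $p=2-c_1/\sqrt K$. Let $h^t,R^t,f^t$ be nonnegative vectors such that $h^t=0$ for $t\le0$ and, for $t\ge0$,*

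$$R^t\le\bar h^t+f^t,\qquad h_i^{t+1}\le(1-\alpha_i^t)h_i^t+\alpha_i^t(PR^t)_i.$$

*Then $[R]_p\le CK\mu^{-1}[f]_p$.*

*Proof.* Let $C_1:=\max(36C_0^2,192\nu^{-2})$, $\Lambda:=C_1K$ and $c_1:=c_0/\sqrt{C_1}$. For $t<0$ put $R^t=f^t=0$ and $\alpha_i^t=\alpha_i$. The hypotheses, including **A3**, then hold at all integer times. Over any $B$ consecutive instants,

$$\prod_k(1-\alpha_i^k)\le\frac1{1+m\alpha_i}\le1-\frac SK.\tag{3.3}$$

Define $H^t:=0$ for $t\le0$ and, writing $d^t:=GH^t$,

$$H^{t+1}:=H^t+\alpha\big(d_-^t-d_+^t/\Lambda+Pf^t+\varphi^t\big),\qquad t\ge0,\tag{3.4}$$

where $\varphi^t$ is the smallest nonnegative vector for which $H^{t+1}\ge\bar h^{t+1}$. Then $R^t\le H^t+f^t$, and so

$$h_i^{t+1}\le(1-\alpha_i^t)h_i^t+\alpha_i^t\big(PH^t+Pf^t\big)_i.\tag{3.5}$$

Together with $\bar h^t\le H^t$, this shows that $\bar h^{t+1}\le H^t+\alpha(d_-^t+Pf^t)$. Therefore

$$\varphi^t\le d_+^t/\Lambda.\tag{3.6}$$

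Suppose $\varphi_i^t>0$. Then $d_i^t>0$, and there is $l\in[t+1-B,t+1]$ with

$$h_i^l>H_i^t-\alpha d_i^t/\Lambda.$$

Put

$$b^t:=\frac\alpha\Lambda\sum_{k=t-2B}^{t-1}d_+^k,\qquad y^t:=b^t+Pb^t+\alpha\sum_{k=t+1-2B}^{t}Pf^k.$$

By (3.4), $H^k\le H^t+b^t$ for $t-2B\le k\le t$. Iterate (3.5) from $l-B$ to $l$, and let $\beta$ be the corresponding product in (3.3). We get

$$\begin{aligned}h_i^l&\le\beta(H^t+b^t)_i+(1-\beta)\big(P(H^t+b^t)\big)_i+\alpha\sum_{k=t+1-2B}^t(Pf^k)_i\\&\le H_i^t-\frac SKd_i^t+y_i^t.\end{aligned}$$

Since $\alpha/\Lambda\le S/(2K)$, the two bounds on $h_i^l$ give $d_i^t\le2Ky_i^t/S$. By (3.6), $\varphi\le2Ky/(S\Lambda)$ at every time and in every component.

We have $[b]_p\le2S[d]_p/\Lambda$ and $[y]_p\le2[b]_p+2S[f]_p$. Hence

$$[\varphi]_p\le\frac{8K}{\Lambda^2}[d]_p+\frac{4K}\Lambda[f]_p.$$

Lemma 3.2 applies to (3.4) with $\phi=Pf+\varphi$, and gives

$$[d]_p\le12\nu^{-2}(\Lambda+4K)[f]_p+\tfrac12[d]_p.$$

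Thus $[d]_p\le CK[f]_p$. The lemma follows from $[H]_p\le[d]_p/\mu$ and $R\le H+f$. □

**4. Convergence for symmetric linear complementarity problems.** In the three lemmas below the problem is normalized, **A1**–**A3** hold, and

$$0<\mu\le\nu,\qquad r\le1+\mu,\qquad\theta:=\frac{1-\mu}{1+\mu}.$$

Thus $\theta r\le1-\mu$ and $(1-\theta)r\le2\mu$. We move the origin of time to an arbitrary instant $t_0\ge2B$, so that $x^t\ge0$ for $t\ge-B$.

We follow $x^t$ by a center $c^t$ that moves only when $x^t$ would otherwise be farther from it than a radius $h^t$. This is the play operator of hysteresis theory [8], with a radius generated by a comparison iteration. Let $c^0:=x^0$ and $h^t:=0$ for $t\le0$. For $t\ge0$ define

$$\begin{aligned}R^t&:=\max_{t-B\le k\le t}|x^k-c^t|,\\h_i^{t+1}&:=(1-\alpha_i^t)h_i^t+\alpha_i^t\,\theta(AR^t)_i,\\c_i^{t+1}&:=\text{the point of }[x_i^{t+1}-h_i^{t+1},\,x_i^{t+1}+h_i^{t+1}]\text{ nearest to }c_i^t.\end{aligned}\tag{4.1}$$

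Then $|x^t-c^t|\le h^t$ for $t\ge0$. Moreover $c_i^{t+1}$ lies between $c_i^t$ and $x_i^{t+1}$. Hence $c_i^t$ belongs to the convex hull of $x_i^0,\dots,x_i^t$, and $c^t\ge0$. Put

$$\Delta^t:=c^{t+1}-c^t,\qquad g^t:=Mc^t+q,\qquad e^t:=(1-\theta)AR^t,\qquad\psi^t:=(R^t-\bar h^t)_+.$$

Note that $\|e^t\|\le2\mu\|R^t\|$.

Since $c^t-g^t=Nc^t-q$, we have $|z^t-(c^t-g^t)|\le AR^t$. Consequently (2.2) and (4.1) give

$$x_i^{t+1}-h_i^{t+1}\le(1-\alpha_i^t)(x_i^t-h_i^t)+\alpha_i^t(c_i^t-g_i^t+e_i^t)\qquad\text{if }x_i^{t+1}>0,\tag{4.2}$$

$$x_i^{t+1}+h_i^{t+1}\ge(1-\alpha_i^t)(x_i^t+h_i^t)+\alpha_i^t(c_i^t-g_i^t-e_i^t)\qquad\text{in all cases.}\tag{4.3}$$

Fix $J\ge B$, let sums over $t$ run over $0\le t<J$ unless marked otherwise, and set

$$Q:=\frac1\alpha\sum_t\|\Delta^t\|^2,\qquad U:=\sum_t|g^t|^T|\Delta^t|,\qquad W:=\alpha\mu^2\sum_t\|R^t\|^2,$$

$$Z:=\big(F(x^0)-F(c^J)\big)_++2B^2\sum_{t=-B}^{B-1}\|s^t\|^2.$$

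The first lemma says that, up to the error $e^t$, the centers form a descent sequence without delays.

LEMMA 4.1. $Q+U\le C(Z+W)$.

*Proof.* If $\Delta_i^t>0$, then $c_i^{t+1}=x_i^{t+1}-h_i^{t+1}>0$, and (4.2) gives $\Delta_i^t\le\alpha_i^t(e_i^t-g_i^t)$. If $\Delta_i^t<0$, then $c_i^{t+1}=x_i^{t+1}+h_i^{t+1}$, and (4.3) gives $-\Delta_i^t\le\alpha_i^t(e_i^t+g_i^t)$. In every case

$$(\Delta_i^t)^2/\alpha\le e_i^t|\Delta_i^t|-g_i^t\Delta_i^t.\tag{4.4}$$

By the Cauchy–Schwarz inequality, $\sum_t(e^t)^T|\Delta^t|\le2\sqrt{WQ}$. Since $\rho(M)\le2+\mu$ and $(1+\mu/2)\alpha\le1-\nu/2$,

$$-\sum_t(g^t)^T\Delta^t=F(c^0)-F(c^J)+\frac12\sum_t(\Delta^t)^TM\Delta^t\le Z+(1-\nu/2)Q.$$

Summing (4.4), we obtain $\nu Q/2\le Z+2\sqrt{WQ}$, and hence $Q\le C(Z+W)$.

Inequality (4.4) also implies $|g_i^t\Delta_i^t|\le-g_i^t\Delta_i^t+2e_i^t|\Delta_i^t|$. Therefore $U\le Z+Q+4\sqrt{WQ}$. □

The excess $\psi_i^t$ can be positive only if $x_i$ has crossed its whole interval within one time-frame. Underrelaxation makes this impossible unless the gradient or the motion of the centers is correspondingly large.

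LEMMA 4.2. $\displaystyle\alpha\sum_t\|\psi^t\|^2+\eta\alpha\sum_t(R^t)^T\psi^t\le CK^2(Z+W)$.

*Proof.* For $0\le t<B$ the convex hull property gives $\psi^t\le R^t\le\sum_{k=-B}^{B-1}|s^k|$. These instants contribute at most $2Z$.

Let $t\ge B$ and put

$$V^t:=\sum_{k=t-B}^{t-1}|\Delta^k|,\qquad\tilde e^t:=\alpha\sum_{k=t-B}^{t-1}e^k.$$

For $t-B\le k\le t$ we have $|x^k-c^t|\le h^k+V^t$, and so $\psi^t\le V^t$. We claim that, if $\psi_i^t>0$, then

$$\eta R_i^t\le|g_i^j|+(V^t+AV^t+\tilde e^t)_i\qquad\text{for every }j\in[t-B,t-1].\tag{4.5}$$

Suppose first that $R_i^t=c_i^t-\min_{t-B\le k\le t}x_i^k$. Let $k_0$ be the last instant of $[t-B,t]$ at which this minimum is attained. Since $R_i^t>\bar h_i^t$, we have $c_i^{k_0}\le x_i^{k_0}+h_i^{k_0}<c_i^t$. There is thus a last $k_1\in(k_0,t]$ with $c_i^{k_1}>c_i^{k_1-1}$, and

$$c_i^t\le c_i^{k_1}=x_i^{k_1}-h_i^{k_1}.$$

For $k_0<k\le t$ we have $x_i^k>x_i^{k_0}\ge0$. We may therefore iterate (4.2) from $k_0$ to $k_1$, which gives

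$$c_i^t\le\beta(c_i^t-R_i^t)+\sum_{k=k_0}^{k_1-1}w_k(c_i^k-g_i^k+e_i^k).$$

Here $\beta=\prod_{k=k_0}^{k_1-1}(1-\alpha_i^k)\ge\eta$, $0\le w_k\le\alpha$ and $\beta+\sum_kw_k=1$. It follows that

$$\eta R_i^t\le\max_{t-B\le k<t}|c_i^k-g_i^k-c_i^t|+\tilde e_i^t.\tag{4.6}$$

In the remaining case $R_i^t=\max_kx_i^k-c_i^t$. The same argument, using the last decrease of $c_i$ and (4.3), again gives (4.6). Now (4.5) follows from the identity

$$c^k-g^k-c^t=-g^j+N(c^k-c^j)+(c^j-c^t).$$

Multiply (4.5) by $|\Delta_i^j|$, sum over $j$, and use $\psi^t\le V^t$. After summing over $i$ we have

$$\eta(R^t)^T\psi^t\le\sum_{j=t-B}^{t-1}|g^j|^T|\Delta^j|+3\|V^t\|^2+\|V^t\|\,\|\tilde e^t\|.$$

Moreover,

$$\alpha\sum_{t=B}^{J-1}\|V^t\|^2\le S^2Q,\qquad\alpha\sum_{t=B}^{J-1}\|\tilde e^t\|^2\le4S^2W.$$

The instants $t\ge B$ therefore contribute at most $SU+4S^2Q+2S^2\sqrt{QW}$ to the quantity in the lemma. Lemma 4.1 and $K\ge\max(1,S)$ complete the proof. □

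LEMMA 4.3. *There is $C_\nu$, depending only on $\nu$, such that $\mu:=\eta(2K)^{-C_\nu\sqrt K}$ satisfies $\mu\le\nu$ and, if $r\le1+\mu$, then $W\le Z$ for every $J\ge B$.*

*Proof.* The symmetric matrix $A$ is, up to a permutation, a direct sum of irreducible blocks. By the Perron–Frobenius theorem there is $v>0$ with $Av\le rv$. Then $\pi_i:=v_i^2$ and $P_{ij}:=\theta A_{ij}v_j/v_i$ satisfy (3.1). With $p$ as in Lemma 3.3, set

$$\tilde h:=(h/v)^{2/p},\qquad\tilde R:=(R/v)^{2/p},\qquad f:=\frac2p\,(R/v)^{2/p-1}\,(\psi/v).$$

The function $u\mapsto u^{2/p}$ is convex and vanishes at 0. Its tangent line inequality shows that $\tilde R^t\le\max_{t-B\le k\le t}\tilde h^k+f^t$. Jensen's inequality applied to (4.1) shows that

$$\tilde h_i^{t+1}\le(1-\alpha_i^t)\tilde h_i^t+\alpha_i^t(P\tilde R^t)_i.$$

Lemma 3.3 therefore gives

$$W=\alpha\mu^2[\tilde R]_p^p\le CK^2\mu^{2-p}\,\alpha[f]_p^p.$$

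The weights $v_i$ cancel in $[f]_p^p$. By Hölder's inequality and Lemma 4.2,

$$\begin{aligned}\alpha[f]_p^p&\le3\alpha\sum_{t,i}(R_i^t\psi_i^t)^{2-p}(\psi_i^t)^{2(p-1)}\\&\le3\Big(\alpha\sum_t(R^t)^T\psi^t\Big)^{2-p}\Big(\alpha\sum_t\|\psi^t\|^2\Big)^{p-1}\le CK^2\eta^{p-2}(Z+W).\end{aligned}$$

Thus

$$W\le C_2K^4(\mu/\eta)^{c_1/\sqrt K}(Z+W),$$

where $C_2$ depends only on $\nu$. For the stated $\mu$ the coefficient equals $C_2K^4(2K)^{-c_1C_\nu}$. Choose $C_\nu$ so large that this is at most $1/2$ for all $K\ge1$ and that $2^{-C_\nu}\le\nu$. □

We return to the original variables and time scale, and consider three conditions:

**C1** $D$ is positive and, for some $\nu\in(0,1)$, we have $\alpha\le1-\nu$ and
$$r-1\le(1-\alpha)^B(2K)^{-C_\nu\sqrt K}.$$

**C2** $\omega E_{ii}\big(B(\sqrt{\mathcal L}+1)+1\big)\rho(M)<2$ for all $i$, where $\mathcal L$ is the largest number of components updated at one instant.

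**C3** $D$ is positive and $\alpha\big(1+(2B+1)r\big)<2$.

Condition **C1** is the main contribution. The other two come from the classical descent argument of [2, 6]: **C2** is implied by (1.2), and **C3** is a spectral form of (1.3). The passage from square summable steps to a linear rate follows the error bound method of [11, 15].

THEOREM 4.4. *Let $M$ be symmetric, let $F$ be bounded below on $\mathbb R^n_+$, and assume **A1**–**A3**. If one of **C1**, **C2**, **C3** holds, then for every $x^0$ the sequence $\{x^t\}$ converges R-linearly to a solution of (1.1).*

*Proof.* In this proof $\Gamma$ denotes constants that may depend on the problem and the parameters, but not on time. We first show that for every $t_0\ge2B$ there are vectors $c^J\ge0$ with $c^J-x^J\to0$ and

$$\sigma_{t_0}:=\sum_{t\ge t_0}\|s^t\|^2\le\Gamma\Big(\limsup_{J\to\infty}\big(F(x^{t_0})-F(c^J)\big)_++\sum_{t=t_0-B}^{t_0+B-1}\|s^t\|^2\Big)<\infty.\tag{4.7}$$

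Under **C1**, normalize the problem and start (4.1) at $t_0$. Since $F$ is bounded below on $\mathbb R^n_+$, the quantity $Z$ is bounded in $J$. Lemma 4.3 then gives $\sum_t\|R^t\|^2<\infty$. Assertion (4.7) follows from $W\le Z$, $|s^t|\le2R^{t+1}$ and $|x^t-c^t|\le R^t$.

Under **C2** or **C3**, take $c^J=x^J$. For $1\le k\le B$, let $M^{t,k}$ have entry $M_{ij}$ when $t\in\mathcal T_i$ and $\tau_{ji}(t)\le t-k$, and entry 0 otherwise. The partial derivative used by component $i$ at $t\in\mathcal T_i$ is

$$\hat g_i^t:=\Big(Mx^t+q-\sum_{k=1}^BM^{t,k}s^{t-k}\Big)_i.$$

With $\gamma:=\max_i\omega E_{ii}$, the projection gives $s_i^t\hat g_i^t\le-(s_i^t)^2/\gamma$. If all $\|M^{t,k}\|\le\beta$, then

$$F(x^{t+1})-F(x^t)\le-\Big(\frac1\gamma-\frac{\rho(M)}2\Big)\|s^t\|^2+\frac\beta2\sum_{k=1}^B\big(\|s^t\|^2+\|s^{t-k}\|^2\big).$$

Summation gives (4.7) whenever $1/\gamma>\rho(M)/2+B\beta$.

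Under **C3** this inequality holds after normalization, with $\gamma=\alpha$, $\rho(M)\le1+r$ and $\beta=r$. Under **C2**, let $M'$ be $M$ with the rows not updated at $t$ replaced by zero. The matrix $2M^{t,k}-M'$ has at most $\mathcal L$ nonzero rows, each of norm at most $\rho(M)$. We may therefore take $\beta=(\sqrt{\mathcal L}+1)\rho(M)/2$, and the inequality holds again. This proves (4.7).

It remains to deduce linear convergence. The function $F$ attains its minimum on $\mathbb R^n_+$ by the Frank–Wolfe theorem [7], so $X^*\ne\emptyset$. For $t\ge3B$ and each $i$, let $k$ be the last element of $\mathcal T_i$ before $t$, and put

$$y_i^t:=\hat g_i^k+\frac{s_i^k}{\omega E_{ii}},\qquad\xi^t:=Mx^t+q-y^t.$$

The updating formula gives $y^t\ge0$ and $(y^t)^Tx^t=0$. By **A1** and **A3**,

$$\|\xi^t\|^2\le\Gamma(\sigma_{t-2B}-\sigma_t)\to0.\tag{4.8}$$

Thus $x^t$ solves (1.1) with $q$ replaced by $q-\xi^t$. Robinson's theorem [13] states that, for all sufficiently small $\xi$, every solution of this perturbed problem lies within $\Gamma\|\xi\|$ of $X^*$. For large $t$ there is consequently $\hat x^t\in X^*$ with $\|x^t-\hat x^t\|\le\Gamma\|\xi^t\|$.

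For $\hat x\in X^*$ and $x\ge0$, stationarity gives

$$F(x)\ge F(\hat x)-\tfrac12\rho(M)\|x-\hat x\|^2.\tag{4.9}$$

Two solutions $x,x'$ with the same support have the same value, because $F(x')-F(x)=\frac12(Mx+q+Mx'+q)^T(x'-x)=0$. So $F$ takes finitely many values on $X^*$. Since $\hat x^{t+1}-\hat x^t\to0$, (4.9) shows that $F(\hat x^t)$ is eventually a constant $F^*$. It also shows that $\liminf_JF(c^J)\ge F^*$.

Finally, $(y^t)^T(x^t-\hat x^t)\le0$, and so for large $t$

$$F(x^t)-F^*\le(\xi^t)^T(x^t-\hat x^t)+\tfrac12\rho(M)\|x^t-\hat x^t\|^2\le\Gamma\|\xi^t\|^2.$$

Combining this with (4.7) and (4.8), we obtain $\sigma_{t+B}\le\Gamma(\sigma_{t-2B}-\sigma_{t+B})$ for large $t$. Hence $\sigma_t$ decreases geometrically and $x^t$ converges R-linearly. The limit belongs to the closed set $X^*$. □

For $m=1$ and $E=D^{-1}$ we have $K\le2B$, so (1.4) with a suitable $C$ implies **C1**. When $r\le1$, condition **C1** holds for every $B$ and every $\alpha<1$, in agreement with the maximum norm theory. When $r>1$ it improves on (1.2) and (1.3) only if $r$ is close to 1. The next section shows that, for positive definite matrices with $r$ bounded away from 1, the order $1/(Br)$ in **C3** cannot be improved.

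**5. Sharpness of the convergence conditions.** Throughout this section $E=D^{-1}$ and $0<\omega<1$. The first result is a bounded delay version of the oscillation used by Chazan and Miranker [5]. Its schedules update every component at every instant, so they satisfy **A3** for every $m$.

THEOREM 5.1. *Let $M$ be symmetric with positive diagonal, and let $r>1$.*

*(i) If $M$ has no negative entries and $(1-\omega)^{B+1}\le\frac{r-1}{r+1}$, then for some $q$, some $x^0\ge0$ and some schedule satisfying **A1**–**A3**, the iterates are periodic and not constant.*

*(ii) If $M$ is positive definite, $q=-Mx^*$ with $x^*>0$, and $(1-\omega)^{\lceil B/2\rceil}<\frac{r-1}{r+1}$, then for some $x^0\ge0$ and some schedule satisfying **A1**–**A3**, the iterates do not converge to the solution $x^*$.*

*In both cases $F$ is bounded below on $\mathbb R^n_+$.*

*Proof.* The last assertion is clear. Normalize the problem, divide time into phases of $\ell$ instants, and put $\beta:=(1-\omega)^\ell$. If the vector $z^t$ in (2.2) is held at a value $z$ during a phase, that phase maps $x\ge0$ to $(\beta x+(1-\beta)z)_+$.

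(i) Here $N=-A$. Take $\ell=B+1$, and read the other components at the start of the current phase. Let $Av=rv$ with $0\ne v\ge0$, and let $q=-v/(1-\beta)$. A phase maps $0$ to $v$, and maps $v$ to $(1+\beta-(1-\beta)r)_+v=0$.

(ii) Take $\ell=\lceil B/2\rceil$. By restricting to a diagonal block, we may assume that $A$ is irreducible. Put $y^k:=x^{k\ell}-x^*$ and $y^{-1}:=y^0$, and call $(y^{k-1},y^k)$ the state.

During phase $k$, component $i$ reads each $x_j$, $j\ne i$, either at time $k\ell$ (a *new* value) or at time $\max(0,(k-1)\ell)$ (an *old* value). The delays are at most $2\ell-1\le B$. There is a bounded neighborhood $\mathcal U$ of the zero state such that the projection is inactive in any phase that starts in $\mathcal U$. We make three observations.

(a) From a nonzero state, some phase gives $y^{k+1}\ne y^k$. If $y^k\ne0$, read only new values; such a phase fixes only the solution. If $y^k=0$ and $y_j^{k-1}\ne0$, let one component $i$ with $N_{ij}\ne0$ read the old value of $x_j$, and let all other reads be new.

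(b) Call a phase *standard* if old values are read exactly where $N_{ij}>0$. From a state in $\mathcal U$ it gives

$$y^{k+1}=\beta y^k+(1-\beta)(N_+y^{k-1}-N_-y^k).$$

Since $(1-\beta)r>1+\beta$, continuity of the spectral radius and the Perron–Frobenius theorem provide $\lambda>1$ and $v>0$ with

$$(1-\beta)(\lambda^{-1}N_++N_-)v=(\lambda+\beta)v.$$

The number $\chi_k:=v^Ty^k-(1-\beta)\lambda^{-1}v^TN_+y^{k-1}$ then satisfies $\chi_{k+1}=-\lambda\chi_k$. So if $\chi_k\ne0$, standard phases lead out of $\mathcal U$.

(c) From a state in $\mathcal U$ with $y_j^k\ne y_j^{k-1}$ for some $j$, some phase gives $\chi_{k+1}\ne0$. Indeed, take $i$ with $N_{ij}\ne0$. Switching its read of $x_j$ changes $\chi_{k+1}$ by $\pm(1-\beta)v_iN_{ij}(y_j^k-y_j^{k-1})\ne0$.

Starting from any nonzero state, apply (a) and then, as long as the state lies in $\mathcal U$, apply (c) followed by (b). This reaches a state outside $\mathcal U$ in finitely many phases. Repeating the procedure produces infinitely many such states. □

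If $m=B$, the margin for $r-1$ in **C1** stays bounded away from zero as $B\to\infty$ with $\omega B$ fixed. The next theorem shows that no such margin exists when $m=1$. Idle components thus cause an instability that delays alone cannot produce.

THEOREM 5.2. *There is an absolute constant $C_3$ with the following property. If $\omega B\ge C_3$, there is a positive definite problem with $n=4$ and $r\le1+C_3/B$ for which some starting point and some schedule satisfying **A1**–**A3** with $m=1$ give nonconstant periodic iterates.*

*Proof.* Let $\Theta$ be a large absolute constant, assume $\omega B\ge\Theta^3$, and put $\epsilon:=\Theta^2/B<1$. For $0\le\sigma\le1/2$ let

$$M_0:=\begin{bmatrix}1&-\frac{24}{25}\\-\frac{24}{25}&1\end{bmatrix},\quad M_1:=\begin{bmatrix}1&\epsilon-1\\\epsilon-1&1\end{bmatrix},\quad w:=\sigma\begin{bmatrix}-\frac{17}{25}\\1\end{bmatrix},$$

$$M:=\begin{bmatrix}M_0&-\sqrt{\epsilon/2}\;w\mathbf 1^T\\-\sqrt{\epsilon/2}\;\mathbf 1w^T&M_1\end{bmatrix}.$$

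We have $M_0^{-1}w=\frac\sigma7(25,31)^T$ and $w^TM_0^{-1}w=2\sigma^2<1$. Hence the Schur complement $M_0-ww^T$ is positive definite, and so is $M$. Bounding the blocks of $|I-M|$ by their norms gives

$$r\le\rho\begin{bmatrix}24/25&\sqrt\epsilon\\\sqrt\epsilon&1\end{bmatrix}\le1+25\epsilon.$$

Consider first the iteration with $q=0$ and without projection. Write $y=(x_1,x_2)^T$, and take $x_3=x_4=\xi/\sqrt{2\epsilon}$. The last two components will always be updated together. With current values the updates are

$$y\leftarrow y-\omega(M_0y-w\xi),\qquad\xi\leftarrow\xi-\omega\epsilon(\xi-w^Ty).$$

Let $\ell:=\lfloor(B-1)/2\rfloor$, and repeat the following cycle.

1. For $\lceil B/(\Theta\omega)\rceil$ instants, update $\xi$ at every instant and $y$ at every $B$th instant, using current values.
2. For $\ell$ instants, update only $y$, using current values.
3. For $\ell$ instants, update only $y$. Component 1 reads $y_2$ at the start of stage 3, and component 2 reads $y_1$ at the start of stage 2.

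Since $2\ell\le B-1$, this schedule satisfies **A1**–**A3** with $m=1$. Let $\Phi(\sigma)$ be the matrix of one cycle acting on $(y,\xi)$. It is continuous in $\sigma$. We compute its limit as $\Theta\to\infty$; all limits are uniform in $\sigma$ and in the admissible $\omega,B$.

In stage 1 the stepsizes applied to $y$ sum to at most $2/\Theta$. Meanwhile $\xi$ remains a convex combination of its initial value and values of $w^Ty$, and the initial value ends with weight at most $e^{-\Theta}$. In the limit, $y$ is unchanged and $\xi$ becomes $w^Ty$.

In stage 2 we have $\|I-\omega M_0\|\le1-\omega/25$ and $\omega\ell\to\infty$. Hence $y$ becomes $M_0^{-1}w\xi$ in the limit.

Stage 3, in the limit, keeps the first component and replaces the second by $\frac{24}{25}y_1+\sigma\xi$, where $y_1$ is the value at the start of the cycle. Therefore

$$\Phi(\sigma)\to\begin{bmatrix}-\frac{17}7\sigma^2&\frac{25}7\sigma^2&0\\[2pt]\frac{24}{25}-\frac{17}{25}\sigma^2&\sigma^2&0\\[2pt]-\frac{17}{25}\sigma&\sigma&0\end{bmatrix},\qquad\det(I+\Phi(\sigma))\to1-\frac{34}7\sigma^2.$$

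The limiting determinant is positive at $\sigma=0$ and negative at $\sigma=1/2$. For $\Theta$ large enough, some $\Phi(\sigma)$ therefore has the eigenvalue $-1$. A corresponding eigenvector generates a nonconstant periodic orbit.

Add to this orbit a vector $x^*$ so large that all its points become positive, and take $q=-Mx^*$. The result is an orbit of the projected algorithm. The theorem holds with $C_3=\max(\Theta^3,25\Theta^2)$. □

Given $\omega,B,m$, call the algorithm *convergent for $M$* if it converges to a solution for every $q$, every $x^0$ and every schedule satisfying **A1**–**A3**.

COROLLARY 5.3. *Let $M$ be symmetric positive definite with $r>1$.*

*(i) Fix $\omega\in(0,1)$, let $m=1$, and put $B_0:=\log(r-1)/\log(1-\omega)$. As $r\downarrow1$, the largest time-frame $B^*$ for which the algorithm is convergent for $M$ satisfies*

$$B_0-O\big(\sqrt{B_0}\,\log B_0\big)\le B^*\le2B_0+O(1).$$

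*If $M$ has no negative entries, then $B^*\le B_0+O(1)$. The implied constants depend only on $\omega$.*

*(ii) Let $\kappa\ge1$, suppose $m\ge B/\kappa$, and put $\zeta:=\log\frac{r+1}{r-1}$. There is $c>0$, depending only on $\kappa$, such that the algorithm is convergent for $M$ if $\omega\le c\min(1,\zeta/B)$. It is not convergent for $M$ if $2\zeta/B\le\omega<1$.*

*Proof.* (i) Condition (1.4) holds when $B+C'\sqrt B\log(2B)\le B_0$, where $C'$ depends only on $\omega$. This gives the lower bound. The upper bounds follow from Theorem 5.1.

(ii) If $\omega\ge2\zeta/B$, then $(1-\omega)^{\lceil B/2\rceil}<e^{-\zeta}$, and Theorem 5.1(ii) applies.

For the other direction take $c\le1/2$ and $\nu=1/2$. Then $(1-\omega)^B\ge e^{-2S}$, $S\le c\zeta$ and $K\le S+\kappa$. The right side of the inequality in **C1** is thus at least $e^{-C''(c\zeta+\kappa)}$ for an absolute constant $C''$. Since $r-1=2/(e^\zeta-1)$, condition **C1** holds if $c\le1/(2C'')$ and $\zeta$ exceeds a number $\zeta_0(\kappa)$.

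If $\zeta\le\zeta_0$, then $r\le1+2/\zeta$ gives

$$\omega\big(1+(2B+1)r\big)\le4\omega Br\le4c(\zeta_0+2).$$

So **C3** holds when $c$ is small enough. □

For $1<r<2$ the $3\times3$ matrix $I+\frac r2(\mathbf 1\mathbf 1^T-I)$ is positive definite, has no negative entries, and has the parameter $r$. Hence the worst case of $B^*$ over positive definite matrices with a given $r$ is $(1+o(1))B_0$ as $r\downarrow1$.

**6. Conclusion.** For symmetric problems with positive diagonal and objective bounded below on the orthant, the product $\omega B$ need not stay bounded once $r$ exceeds 1. For fixed $\omega\in(0,1)$, the guaranteed time-frame grows like $\log(r-1)/\log(1-\omega)$ as $r\downarrow1$, independently of the dimension, and the leading constant is exact. With update frequencies bounded below, $r$ and $B$ determine the admissible underrelaxation for each positive definite matrix up to a constant factor.

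We have not computed $C_\nu$, which comes from Lamberton's theorem, and we have not determined the exact cost of idle components. For $m=1$ and a fixed large value of $\omega B$, the admissible margin for $r-1$ lies between $\exp(-O(\sqrt B\log B))$ and $O(1/B)$.
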